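# Same Stationarity, Different Curvature: A Short First-Order Proof and a Second-Order Correction for Zero-Sum Feedback and Open-Loop Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a dynamic game depend on what its agents observe. For two-agent zero-sum games in discrete time, the main theorem of Gupta, Allen, Fridovich-Keil and Topcu (arXiv:2503.15486) compares local feedback Nash equilibria (FBNE) with local open-loop Nash equilibria (OLNE) to first and second order. That theorem cannot be proved in full, because its second-order assertions are false. We show that: (i) for differentiable costs, dynamics and policies, its first-order assertions follow in a few lines from the chain rule; (ii) for every horizon of at least two stages, a scalar linear-quadratic game has an FBNE satisfying the feedback sufficiency conditions but no local OLNE; (iii) for $C^2$ costs and dynamics and $C^1$ policies, the second-order assertions hold if neither policy reacts, to first order, to the opponent's open-loop deviations; and (iv) for $C^2$ costs and dynamics, a trajectory satisfying the open-loop sufficiency conditions is always generated by a local FBNE. The proof of (i) extends to control bounds, provided the policies remain differentiable.

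## I. Introduction

An agent with open-loop information commits to a sequence of controls, whereas an agent with feedback information chooses each control after seeing the state. Open-loop equilibria are usually cheaper to compute, so one would like to know when the two information patterns lead to the same trajectories.

Gupta, Allen, Fridovich-Keil and Topcu [1] address this question for local equilibria of zero-sum games with nonlinear dynamics and nonconvex-nonconcave costs. Their Theorem 1 makes four assertions:

- **(a)** A local FBNE trajectory meets the open-loop first-order necessary conditions (part 1).
- **(b)** A local OLNE trajectory meets the feedback first-order necessary conditions (part 2).
- **(c)** A local FBNE trajectory meets the open-loop second-order necessary conditions (part 1).
- **(d)** A local FBNE that meets the feedback second-order sufficiency conditions yields a local OLNE (part 3).

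Our aim was a simpler proof of the whole theorem. *We cannot give one, because (c) and (d) are false.* We give a short proof of what is true and correct the rest.

**Contributions.**

1. We prove (a) and (b), assuming only the differentiability needed to write down the first-order conditions of [1] (Theorem 1). The proof of (a) in [1] propagates four multiplier sequences backward through two Karush-Kuhn-Tucker (KKT) systems. Ours differentiates the Bellman equation once and never uses the feedback KKT system.
2. We refute (c) and (d) for every horizon $K\ge2$, and locate the faulty step (Theorem 2 and Remark 3).
3. For $C^2$ costs and dynamics and $C^1$ policies, we prove (c) and (d) under an additional no-reaction hypothesis. For $C^2$ policies, no weaker hypothesis on the dynamics and policies alone suffices (Theorem 3).
4. For $C^2$ costs and dynamics, we prove (d) with the two information patterns exchanged (Theorem 4).
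5. We extend (a) and (b) to convex, state-independent control constraints. This needs differentiable policies, but not strict complementarity (Theorem 5).

## II. Related Existing Results

The idea behind our first-order proof is classical. In continuous time, Isaacs [2] obtains the costate as the gradient of the value function; see also [3, Chapter 8]. Starr and Ho [4] observe that the policy-derivative term in the costate equation disappears in zero-sum games. We apply this envelope argument to the local, discrete-time setting of [1]. For (b), we use the same choice of multipliers as [1].

It is also known that a feedback saddle point can exist without an open-loop one. For linear-quadratic (LQ) differential games this goes back to Schmitendorf [5], and Sun [6, Example 4.5] gives an example in which open-loop convexity fails. Discrete-time LQ games are treated in [3, Chapter 6] and [7]. Our counterexample is an elementary instance of this phenomenon, chosen so that the hypotheses of [1] can be checked by inspection. We know of no earlier note of its conflict with [1].

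In the other direction, Sun [6, Theorems 4.3 and 4.4] shows that uniform open-loop convexity-concavity gives a feedback representation of the saddle point in LQ differential games. Theorem 4 is a local nonlinear counterpart of this result and of [3, Proposition 6.2]. For nonlinear games, Di and Lamperski [8] compute open-loop and locally approximate feedback equilibria. Kunisch and Schröder [9] construct both kinds of saddle point near a nominal trajectory for a class of continuous-time tracking games.

Our Lemma 1 is the completion of squares familiar from LQ games [7]. We derive it from a telescoping sum known in reinforcement learning as the performance difference identity [10]. None of these results is assumed below: the proofs use only multivariable calculus and linear algebra.

## III. Preliminaries

We work in the setting of [1]. The initial state $x_1\in\mathbb R^n$ is fixed, and $x_{t+1}=f_t(x_t,u_t)$ for $t\in[K]:=\{1,\dots,K\}$. Here $u_t=(u_t^1,u_t^2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ is the joint control. Put $\sigma_1=1$ and $\sigma_2=-1$. Agent $i$, whose opponent is written $-i$, minimizes $\sigma_iJ$, where

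$$
J(u)=\sum_{t=1}^K\ell_t(x_t,u_t)+\ell_{K+1}(x_{K+1}). \tag{1}
$$

A *local saddle point* of a function of both agents' controls is a point that is a local minimum in agent 1's variable and a local maximum in agent 2's, the other variable being held fixed.

Derivatives written without arguments are evaluated along a reference trajectory $(x^*,u^*)$ of the dynamics. The symbols $\nabla_x$ and $\nabla_u$ refer to the state and joint control of a single stage, and $B[z]:=z^\top Bz$. We use two levels of smoothness.

- **(S1)** The costs, dynamics and policies are differentiable at the reference trajectory.
- **(S2)** Near the reference trajectory, the costs and dynamics are $C^2$ and the policies are $C^1$.

Assumption (S1) is implicit in [1], whose KKT conditions contain these derivatives.

### A. Open-Loop Zero-Sum Games

A *local OLNE* is a local saddle point of $J$. Define Hamiltonians $H_t:=\ell_t+\lambda_t^\top f_t$, with costates given by

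$$
\lambda_K=\nabla\ell_{K+1},\qquad \lambda_{t-1}=\nabla_x\ell_t+(\nabla_xf_t)^\top\lambda_t\quad(2\le t\le K). \tag{2}
$$

A control direction $d=(d_1,\dots,d_K)$ produces the state direction $\xi=\xi(d)$, where

$$
\xi_1=0,\qquad \xi_{t+1}=(\nabla_xf_t)\,\xi_t+(\nabla_uf_t)\,d_t. \tag{3}
$$

The Lagrangian $\mathcal L=\sum_{t=1}^K(H_t-\lambda_t^\top x_{t+1})+\ell_{K+1}$ equals $J$ on every trajectory. By (2), its gradient in $x_2,\dots,x_{K+1}$ vanishes at the reference trajectory. The chain rule therefore gives, under (S1) and (S2) respectively,

$$
\nabla_{u_t}J=\nabla_uH_t,\qquad
Q(d):=\nabla^2J[d]=\sum_{t=1}^K\nabla^2H_t[(\xi_t,d_t)]+\nabla^2\ell_{K+1}[\xi_{K+1}]. \tag{4}
$$

*1) First-order conditions for local OLNE.* In the KKT system [1, (4)–(7)], stationarity in the states forces agent $i$'s multipliers to be $\sigma_i\lambda_t$. The remaining conditions, for both agents together, read

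$$
\nabla_uH_t=0,\qquad t\in[K]. \tag{5}
$$

*2) Second-order conditions for local OLNE.* Agent $i$'s critical cone [1, (10)] is the subspace

$$
\mathcal C^i_{\rm OL}=\{d:\ d^{-i}_t=0\text{ for all }t\}. \tag{6}
$$

In addition to (5), the necessary conditions require $\sigma_iQ\ge0$ on $\mathcal C^i_{\rm OL}$ for $i=1,2$. The sufficiency conditions require strict inequality for $d\ne0$. By Taylor's theorem, they make $u^*$ a strict local OLNE.

### B. Feedback Zero-Sum Games

Policies $\pi_t=(\pi_t^1,\pi_t^2)$ *generate* the reference trajectory if $\pi_t(x_t^*)=u_t^*$ for all $t$. We write $P_t$ and $P_t^i$ for the Jacobians of $\pi_t$ and $\pi_t^i$ at $x_t^*$. Set $V_{K+1}=\ell_{K+1}$ and

$$
Z_t(x,v)=\ell_t(x,v)+V_{t+1}(f_t(x,v)),\qquad V_t(x)=Z_t(x,\pi_t(x)). \tag{7}
$$

Such policies form a *local FBNE* if $\pi_t(x)$ is a local saddle point of $Z_t(x,\cdot)$ for every $t$ and every $x$ near $x_t^*$ [1, (14)].

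*1) First-order conditions for local FBNE.* The KKT system [1, (17)–(22)] requires the dynamics and the policy constraints $u_t^{-i}=\pi_t^{-i}(x_t)$, $t\ge2$, to hold. It also requires multipliers $\mu^i_t,\psi^i_t$ such that, with $H_t^i:=\sigma_i\ell_t+\mu_t^{i\top}f_t$,

$$
\begin{aligned}
&\mu_K^i=\sigma_i\nabla\ell_{K+1}, &&\nabla_{u^i}H_t^i=0 &&(t\in[K]),\\
&\psi_t^i=\nabla_{u^{-i}}H_t^i, &&\mu_{t-1}^i=\nabla_xH_t^i+(P_t^{-i})^\top\psi_t^i &&(2\le t\le K).
\end{aligned} \tag{8}
$$

This is the system for starting time 1. Later starting times give subsystems of it.

*2) Second-order conditions for local FBNE.* System (8) determines its multipliers uniquely, backward from $\mu_K^i$. Theorem 1 will show that at a local FBNE they are $\mu^i=\sigma_i\lambda$ and $\psi^i=0$. Agent $i$'s feedback Lagrangian is then $\sigma_i\mathcal L$, and its quadratic form is again $\sigma_iQ$. The critical cone [1, (25)–(27)] is

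$$
\mathcal C^i_{\rm FB}=\{d:\ d_t^{-i}=P_t^{-i}\xi_t(d)\text{ for all }t\}. \tag{9}
$$

The cone for a later starting time consists of the elements of (9) that vanish before that time, so it adds no condition. The necessary conditions require $\sigma_iQ\ge0$ on $\mathcal C^i_{\rm FB}$ for $i=1,2$. The sufficiency conditions require strict inequality for $d\ne0$.

**Remark 1.** The displays [1, (9), (24), (25)] contain small slips in the first-stage Hessian and in one state index. We read them as the standard conditions [11, Section 12.5] on which they are based. The counterexample below has linear dynamics that do not involve the current state, so it also satisfies [1, (24)–(27)] as printed.

## IV. Main Results

We begin with assertions (a) and (b).

**Theorem 1.** *Consider a two-agent zero-sum game constrained only by its dynamics, and assume (S1).*

1. *The trajectory of any local FBNE satisfies the open-loop first-order conditions (5).*
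2. *Any trajectory satisfying (5), in particular any local OLNE, satisfies the feedback first-order conditions (8) with $\mu^i=\sigma_i\lambda$ and $\psi^i=0$. This holds for all differentiable policies that generate the trajectory.*

*Proof.* 1) The functions $V_t$ and $Z_t$ are differentiable at the trajectory, being compositions of differentiable maps. Agent 1 locally minimizes $Z_t(x_t^*,\cdot)$ and agent 2 locally maximizes the same function, so $\nabla_uZ_t=0$. Differentiating (7) gives

$$
\nabla V_t=\nabla_xZ_t+P_t^\top\nabla_uZ_t=\nabla_x\ell_t+(\nabla_xf_t)^\top\nabla V_{t+1}. \tag{10}
$$

This is recursion (2), with the same terminal value. Hence $\lambda_t=\nabla V_{t+1}$, and $\nabla_uH_t=\nabla_uZ_t=0$.

2) A local OLNE has $\nabla J=0$, which is (5) by (4). With the stated multipliers, $H_t^i=\sigma_iH_t$, and (8) reduces to (2) and (5). ∎

**Remark 2.** Part 1 uses the saddle property only at the states $x_t^*$. In part 2, policies must be supplied, since (8) mentions them and an OLNE has none. The theorem covers every differentiable choice consistent with the trajectory, and the constant policies $\pi_t\equiv u_t^*$ are always available.

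One cannot insist on equilibrium policies, as they need not exist. For example, take scalar variables, $K=2$, $f_t=0$, $\ell_1=\ell_3=0$ and $\ell_2=x_2u_2^1$. Then $J\equiv0$, so every control sequence is an OLNE, but $Z_2(x,\cdot)$ has no local saddle point for $x\ne0$.

We turn to assertions (c) and (d). The two information patterns test the same quadratic form, but on the subspaces (6) and (9), which generally differ.

**Theorem 2.** *Let $K\ge2$ and $x_1\in\mathbb R$. Write $u_t=(a_t,b_t)\in\mathbb R\times\mathbb R$, and consider the game*

$$
x_{t+1}=a_t,\qquad \ell_t=a_t^2-(b_t-2x_t)^2\quad(t\in[K]),\qquad \ell_{K+1}=0. \tag{11}
$$

1. *The policies $\pi_t(x)=(0,2x)$ form an FBNE that satisfies the feedback sufficiency conditions.*
2. *No control sequence satisfies the open-loop second-order necessary conditions, and the game has no local OLNE.*

*Hence assertions (c) and (d) are false.*

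*Proof.* 1) If $V_{t+1}\equiv0$, then $Z_t=\ell_t$. For every $x$, the function $\ell_t(x,\cdot)$ has the strict global saddle point $(0,2x)$, with value $0$. By backward induction, $\pi$ is an FBNE and every $V_t$ vanishes. Conditions (8) hold by Theorem 1. For $d_t=(\alpha_t,\beta_t)$ we have $\xi_1=0$, $\xi_{t+1}=\alpha_t$ and

$$
Q(d)=2\sum_{t=1}^K\bigl(\alpha_t^2-(\beta_t-2\xi_t)^2\bigr).
$$

On $\mathcal C^1_{\rm FB}$ we have $\beta_t=2\xi_t$, so $Q=2\sum_t\alpha_t^2$. This is positive unless $\alpha=0$, which forces $d=0$. On $\mathcal C^2_{\rm FB}$ we have $\alpha=0$ and hence $\xi=0$, so $-Q=2\sum_t\beta_t^2$ is positive unless $d=0$.

2) The terms of $J$ containing $a_1$ are $a_1^2-(b_2-2a_1)^2$. Thus $\partial^2J/\partial a_1^2=-6$ everywhere, although agent 1 is the minimizer. ∎

In this game, agent 2 cancels the benefit of any deviation by reacting one stage later. When agent 2 must commit in advance, the deviation becomes profitable.

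**Remark 3.** The faulty step is in [1, Remark 1], where the linearized policy constraint [1, (27)] is removed from the critical cone because its multiplier is zero. An *equality* constraint restricts the critical cone whatever its multiplier [11, Section 12.5]. For instance, the origin minimizes $y^2-z^2$ subject to $z=0$ with multiplier zero, yet the Hessian is negative in the $z$ direction.

Deleting [1, (27)] from the *definition* of the sufficiency conditions does not rescue the theorem. Assertion (c) does not involve that definition and stays false. Assertion (d) becomes vacuous for $K\ge2$: a nonzero direction supported at stage $K$ would lie in both agents' cones, and would need both $Q(d)>0$ and $-Q(d)>0$.

The correct second-order statements all follow from one identity. Let $M_t:=\nabla_u^2Z_t$, with diagonal blocks $M_t^{11}$ and $M_t^{22}$.

**Lemma 1.** *Assume (S2). Suppose that for $2\le t\le K$, $\pi_t(x_t^*)=u_t^*$ and $\pi_t(x)$ is a local saddle point of $Z_t(x,\cdot)$ for all $x$ near $x_t^*$. Then every $Z_t$ is $C^2$ near $(x_t^*,u_t^*)$, we have $\nabla_{u_1}J=\nabla_uZ_1$, and*

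$$
Q(d)=\sum_{t=1}^KM_t[e_t],\qquad\text{where } e_1:=d_1,\quad e_t:=d_t-P_t\xi_t\ \ (t\ge2). \tag{12}
$$

*Proof.* If $V_{t+1}$ is $C^2$ near $x_{t+1}^*$, then $Z_t$ is $C^2$ near $(x_t^*,u_t^*)$. For $t\ge2$ and $x$ near $x_t^*$, the saddle property and the chain rule give

$$
\nabla_uZ_t(x,\pi_t(x))=0,\qquad \nabla V_t(x)=\nabla_xZ_t(x,\pi_t(x)).
$$

The second equation shows that $V_t$ is $C^2$, so smoothness follows by backward induction.

Together, the two equations say that the full gradient of $A_t(x,v):=Z_t(x,v)-V_t(x)$ vanishes on the graph of $\pi_t$ near $x_t^*$. Differentiating along the graph shows that every vector $(\xi_t,P_t\xi_t)$ lies in the kernel of $\nabla^2A_t$. Therefore

$$
\nabla^2A_t[(\xi_t,d_t)]=\nabla^2A_t[(0,e_t)]=M_t[e_t].
$$

Along any trajectory the value functions telescope, giving

$$
J(u)=Z_1(x_1,u_1)+\sum_{t=2}^KA_t(x_t,u_t).
$$

Since $\nabla A_t=0$ at the reference trajectory, differentiating once gives $\nabla_{u_1}J=\nabla_uZ_1$, and differentiating twice gives (12). ∎

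Because $\xi_t$ depends only on $d_1,\dots,d_{t-1}$, the map $d\mapsto e$ is a linear bijection. It sends $\mathcal C^i_{\rm FB}$ onto $\{e:e^{-i}=0\}$. Every local FBNE has $\sigma_iM_t^{ii}\succeq0$, so by (12) it satisfies the feedback necessary conditions. Likewise, it satisfies the feedback sufficiency conditions exactly when

$$
M_t^{11}\succ0\succ M_t^{22},\qquad t\in[K]. \tag{13}
$$

A symmetric matrix $M$ with these signs is invertible. Indeed, $Mz=0$ gives $0=(z^1,-z^2)^\top Mz=M^{11}[z^1]-M^{22}[z^2]$, so $z=0$.

The hypothesis missing from (c) and (d) is that neither policy reacts, to first order, to an open-loop deviation of the opponent:

$$
P_t^{-i}\xi_t(d)=0\qquad\text{for all } d\in\mathcal C^i_{\rm OL},\ t\in[K],\ i=1,2. \tag{14}
$$

This is restrictive, although it holds automatically when $K=1$.

**Theorem 3.** *Consider a local FBNE of a game constrained only by its dynamics, and assume (S2).*

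1. *If (14) holds, its trajectory satisfies the open-loop second-order necessary conditions. If the feedback sufficiency conditions also hold, $u^*$ is a strict local OLNE.*
2. *Suppose (14) fails and the policies are $C^2$. Then there are costs for which the same dynamics and policies give a local FBNE that satisfies the feedback sufficiency conditions but violates the open-loop second-order necessary conditions.*
3. *If the feedback sufficiency conditions hold, with or without (14), then some neighborhood of $u^*$ contains no local OLNE other than possibly $u^*$.*

*Proof.* Theorem 1 and (4) give $\nabla J(u^*)=0$.

1) Condition (14) says that $\mathcal C^i_{\rm OL}\subseteq\mathcal C^i_{\rm FB}$ for both agents. Each feedback second-order condition therefore implies its open-loop counterpart.

2) For $c_1,c_2>0$, take $\ell_{K+1}=0$ and

$$
\ell_t(x,v)=c_1\|v^1-\pi_t^1(x)\|^2-c_2\|v^2-\pi_t^2(x)\|^2.
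$$

As in Theorem 2, $V_t\equiv0$ and $Z_t=\ell_t$, so $\pi$ is an FBNE satisfying (13). Since (14) fails, there are $i$ and $d\in\mathcal C^i_{\rm OL}$ with $e^{-i}\ne0$. The vector $e$ does not depend on the costs, and (12) gives

$$
\sigma_iQ(d)=2c_i\|e^i\|^2-2c_{-i}\|e^{-i}\|^2.
$$

This is negative when $c_{-i}/c_i$ is large.

3) By (12), $\nabla^2J$ is congruent to $\operatorname{diag}(M_1,\dots,M_K)$, which is invertible by (13). By the inverse function theorem, $u^*$ is an isolated zero of $\nabla J$. ∎

If the two information patterns are exchanged in (d), hypothesis (14) is not needed.

**Theorem 4.** *Consider a game constrained only by its dynamics, with $C^2$ costs and dynamics. Any trajectory satisfying the open-loop sufficiency conditions is generated by a local FBNE that has $C^1$ policies near the trajectory and satisfies the feedback sufficiency conditions.*

*Proof.* We use induction on $K$. The game starting from $x_2^*$ at stage 2 has cost $J(u_1^*,\cdot)$ up to a constant, so it inherits the open-loop sufficiency conditions. The induction hypothesis supplies equilibrium policies $\pi_2,\dots,\pi_K$ satisfying (13) for $t\ge2$. When $K=1$ there is nothing to supply. Lemma 1 now applies, and $\nabla_uZ_1=\nabla_{u_1}J=0$.

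Fix $i$ and a nonzero $z\in\mathbb R^{m_i}$. Define a nonzero $d\in\mathcal C^i_{\rm OL}$ forward in time by

$$
d^{-i}=0,\qquad d_1^i=z,\qquad d_t^i=P_t^i\xi_t\quad(t\ge2).
$$

For $t\ge2$ we have $e_t^i=0$, so (13) gives $\sigma_iM_t[e_t]\le0$. By (12),

$$
0<\sigma_iQ(d)\le\sigma_iM_1^{ii}[z].
$$

Thus (13) also holds for $t=1$, and $M_1$ is invertible.

The implicit function theorem gives a $C^1$ map $\pi_1$ near $x_1$ with $\pi_1(x_1)=u_1^*$ and $\nabla_uZ_1(x,\pi_1(x))=0$. The diagonal Hessian blocks stay definite nearby, so $\pi_1(x)$ is a strict local saddle point of $Z_1(x,\cdot)$. Its values away from $x_1$ may be chosen arbitrarily. ∎

The example in Remark 2 shows that Theorem 4 does not extend to arbitrary local OLNE.

## V. A Broader Class of Zero-Sum Dynamic Games

Now require $u_t^i\in U_t^i$, where each $U_t^i$ is closed, convex and independent of the state. Policies take values in these sets, and saddle points are understood relative to them. In the first-order conditions, each equation $g=0$ for an agent's own control is replaced by

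$$
g^\top(v-u_t^{i*})\ge0\qquad\text{for all }v\in U_t^i. \tag{15}
$$

Here $g=\sigma_i\nabla_{u^i}H_t$ in (5), and $g=\nabla_{u^i}H_t^i$ in (8). For boxes, these are the systems [1, (42)–(55)] with the bound multipliers eliminated.

**Theorem 5.** *Consider a game with such control constraints, and assume (S1).*

1. *The trajectory of any local FBNE satisfies the open-loop first-order conditions.*
2. *Any local OLNE satisfies the feedback first-order conditions, for all feasible differentiable policies that generate its trajectory.*

*Proof.* If a vector $g$ satisfies (15), then $x\mapsto g^\top\pi_t^i(x)$ is minimized at $x_t^*$. Hence

$$
(P_t^i)^\top g=0. \tag{16}
$$

1) By the saddle property and the convexity of $U_t^i$, the vector $g=\sigma_i\nabla_{u^i}Z_t$ satisfies (15). Applying (16) to both agents gives $P_t^\top\nabla_uZ_t=0$, so (10) still holds. Thus $\lambda_t=\nabla V_{t+1}$ and $\nabla_uH_t=\nabla_uZ_t$, which proves the claim.

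2) By (4), the vector $g=\sigma_i\nabla_{u^i}H_t=\sigma_i\nabla_{u_t^i}J$ satisfies (15). Take $\mu_t^i=\sigma_i\lambda_t$ and $\psi_t^i=\sigma_i\nabla_{u^{-i}}H_t$. Applying (16) to agent $-i$ gives $(P_t^{-i})^\top\psi_t^i=0$, so the recursion in (8) reduces to (2). ∎

This recovers [1, Theorem 2] under the policy differentiability that its proof also uses. Strict complementarity may help to establish that differentiability, but it plays no further role.

## VI. Conclusion

In smooth zero-sum games constrained only by their dynamics, feedback and open-loop equilibria obey the same stationarity equations and test the same Hessian, in general on different subspaces. For the main theorem of [1], this has three consequences:

1. Its first-order assertions follow from the chain rule whenever the costs, dynamics and policies are differentiable. They persist under convex, state-independent control constraints.
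2. Its second-order assertions fail for every $K\ge2$. They hold under (S2) and the no-reaction condition (14).
3. For $C^2$ costs and dynamics, the valid general implication runs the other way: the open-loop sufficiency conditions produce a local FBNE with the same trajectory.
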